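# SHARP ANGLE CONDITIONS FOR SPARSE REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasmair's characterisation of well-posed $\ell^0$-regularization contains an angle condition: the images of sparse vectors with disjoint supports must not become parallel. We determine how large these angles have to be in order that $\ell^0$ can be replaced by $\ell^p$ without a separate isometry assumption. Let $\tau_{s,s'}$ be the supremum of the cosines for supports of sizes $s$ and $s'$. For real operators with normalized columns, $\ell^1$-minimisation recovers all $s$-sparse vectors, with a linear error estimate, if
$$\tau_{s,s}<\sqrt{(69-11\sqrt{33})/18}=0.5681\ldots$$
For $0<p<1$, the same holds for $\ell^p$-minimisation if $\tau_{s,s+1}$ is below an explicit constant $\tau^*(p)$. These are the best constants that do not depend on $s$. For any larger constant and all large $s$, we construct a matrix for which $\ell^p$-minimisation fails with every choice of weights. For $p=1$, every separable convex penalty fails as well.

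**Key words.** Sparsity, well-posedness classes, principal angles, restricted isometry.

**MSC.** 65J20, 47A52, 94A12.

## 1. Introduction

The most direct way of using the knowledge that an equation $Ax=y$ has a sparse solution is to minimise the number of non-zero coefficients. In practice this number is replaced by an $\ell^p$-penalty with $0<p\le 1$, and one has to know when the replacement leaves the solution unchanged.

Since the work of Candès and Tao [3], the answer is usually given in terms of the restricted isometry constants $\delta_k$ of $A$. Cai and Zhang [2] proved that $\ell^1$-minimisation recovers all $s$-sparse vectors if $\delta_k<\sqrt{1-s/k}$ for some $k\ge 4s/3$. This is sharp for large $s$. For $k=2s$, where the bound is $1/\sqrt2$, the counterexamples are due to Davies and Gribonval [4]. Conditions for $p<1$ can be found in [6, 10], and the sharp bound on $\delta_{2s}$ in [12].

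In [7], Grasmair characterised the operators that are well-posed on the set of $s$-sparse vectors. Apart from upper and lower bounds for $A$ on this set, his conditions concern the quotients
$$\frac{\langle Ax,A\tilde x\rangle}{\|Ax\|\,\|A\tilde x\|}$$
for sparse $x,\tilde x$ with disjoint supports. He suggested that assumptions weaker than those of [3] might yield the equivalence of $\ell^0$ with $\ell^1$, or at least with some $\ell^p$. In [7, Remark 3.4] he relates the supremum $\tau_{s,s'}$ of the quotients to this question.

This supremum differs from the orthogonality constant of [1, 3], where one divides by $\|x\|\|\tilde x\|$. It depends only on the lines spanned by the columns of $A$. Correlations of this kind also occur in [8], in combination with bounds on sparse eigenvalues.

The main results of this paper are Theorems 3.1 and 4.1. They show that, for normalized columns, the exact threshold independent of $s$ is $\tau^*(p)=1/\mu_p$, where
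$$\mu_p:=\max_{0\le\psi\le\phi\le\pi/2}\Big(\sin(\phi-\psi)+2\cos\phi\,\sin^p\phi\,\sin^{1-p}\psi\Big)\tag{1.1}$$
and $0^0:=1$. The bound is imposed on $\tau_{s,s}$ if $p=1$, and on $\tau_{s,s+1}$ if $p<1$. We have $\tau^*(1)=0.5681\ldots$, whereas estimating $\delta_{2s}$ by the angles and applying [2] gives only $\sqrt2-1=0.4142\ldots$. The new condition also holds for some matrices that violate the condition of [2] for every order $k$ and every rescaling of the columns (Example 4.4).

As in [2, 12], we write the small coefficients of a vector as an average of sparse vectors. For this we use Maurey's sampling argument, in a way close to [9], and priority sampling [5, 11]. The additional step is a biased random splitting of the sample into two parts, to which the angle condition is applied. Our counterexamples use kernel vectors with two levels, an idea from [4]. We combine many of these vectors so that no choice of weights can handle all of them.

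## 2. Angles and sparse regularization

Let $\Lambda$ be a countable set, $e^\lambda$ the standard basis vectors, and $X_s$ the set of real sequences on $\Lambda$ with at most $s$ non-zero entries. We write $\|x\|_p^p=\sum_\lambda|x_\lambda|^p$ and $\|x\|=\|x\|_2$, and denote by $x_\Omega$ the restriction of $x$ to $\Omega\subset\Lambda$.

Let $Y$ be a real Hilbert space. A bounded linear operator $A\colon\ell^1(\Lambda)\to Y$ is called *normalized* if $\|Ae^\lambda\|=1$ for all $\lambda$. Boundedness on $\ell^2(\Lambda)$ is not required. Following [7], we call $X_s$ a *well-posedness class* if $A$ maps $X_s$, with the $\ell^2$-topology, homeomorphically onto its image. We let $\tau_{s,s'}$ be the smallest non-negative number such that
$$|\langle Ax,Ay\rangle|\le\tau_{s,s'}\|Ax\|\|Ay\|\qquad\text{for all disjointly supported }x\in X_s,\ y\in X_{s'}.$$
Rescaling the columns does not change $\tau_{s,s'}$. For arbitrary non-zero columns, our results therefore apply to the penalty $\sum_\lambda\|Ae^\lambda\|^p|x_\lambda|^p$.

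A penalty *recovers* $x^\dagger$ if $x^\dagger$ is its unique minimiser subject to $Ax=Ax^\dagger$. If $x^\dagger$ is supported in $\Omega$ and $\|x\|_p\le\|x^\dagger\|_p$, then the triangle inequality for $\|\cdot\|_p^p$ gives the standard estimate
$$\|h_{\Lambda\setminus\Omega}\|_p\le\|h_\Omega\|_p\qquad\text{for }h=x-x^\dagger.\tag{2.1}$$

We first clarify what well-posedness alone implies.

**Proposition 2.1.** *Let $A$ be normalized and let $X_s$ be a well-posedness class. For every $\Omega$ with $|\Omega|\le s$ there is $p_0>0$ such that, for $0<p\le p_0$, the $\ell^p$-penalty recovers all vectors supported in $\Omega$.*

*Proof.* Otherwise there are $p_j\to0$ and non-zero $h^j\in\ker A$ satisfying (2.1) with $p=p_j$. We may assume that $\|h^j_\Omega\|_\infty=1$ and $h^j_\Omega\to u\ne0$. Let $v^j$ consist of the $s$ largest entries, in modulus, of $h^j$ outside $\Omega$. The other entries outside $\Omega$ are bounded by $\varepsilon_j=(s/(s+1))^{1/p_j}$, so their $\ell^1$-norm is at most $s\varepsilon_j^{1-p_j}\to0$. Hence $A(-v^j)\to Au$, although $\|v^j+u\|\ge\|u\|$. This contradicts well-posedness. ∎

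**Example 2.2.** For $s\ge2$, there need not be one exponent that works for all supports. Let $h^j\in\mathbb R^{2s+1}$ have $s+1$ entries equal to $1$ and $s$ entries equal to $1/j$. Let $P$ be the direct sum, over $j\in\mathbb N$, of the orthogonal projections onto $(h^j)^\perp$.

Then $\|x\|^2/(s+1)\le\|Px\|^2\le\|x\|^2$ on $X_s$. On any finite number of summands, $P$ is also bounded below on $X_{2s}$, by compactness. Treating the summands that meet the support of a limit point separately from the others, we see that $X_s$ is a well-posedness class.

This remains true after normalizing the columns. The kernel then contains vectors with $s+1$ entries equal to $1$ and $s$ arbitrarily small entries $\varepsilon$. For any fixed $p$, recovery fails as soon as $1+s\varepsilon^p<s$.

We are thus led to uniform bounds on the angles. Given $\mu>1$, define $q\in(0,1)$ by $q+1/q=2\mu$, and let
$$\begin{aligned}Q(x,y)&:=\|Ax\|^2+\|Ay\|^2+2\mu\langle Ax,Ay\rangle\\&=q^{-1}\langle A(x+qy),A(qx+y)\rangle\\&=\tfrac{\mu+1}2\|A(x+y)\|^2-\tfrac{\mu-1}2\|A(x-y)\|^2.\end{aligned}\tag{2.2}$$

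**Lemma 2.3.**

(a) *We have $\tau_{s,s'}\le1/\mu$ if and only if $Q(x,y)\ge0$ for all disjointly supported $x\in X_s$, $y\in X_{s'}$.*

(b) *In this case $Q(x,y)\ge0$ also holds whenever $x\in X_s$, $y\in X_{s'}$, and $x_\lambda y_\lambda\ge0$ for all $\lambda$.*

(c) *If $A$ is normalized and $\tau_{s,s}\le1/\mu$, then*
$$\tfrac{\mu-1}{\mu+1}\|u\|^2\le\|Au\|^2\le\tfrac{\mu+1}{\mu-1}\|u\|^2\qquad\text{for }u\in X_{2s}.$$

*Proof.* For (a), take the discriminant of $c\mapsto Q(x,cy)$.

For (b), put $\xi=x+qy$ and $\eta=qx+y$. The ratio $\eta_\lambda/\xi_\lambda$ equals $q$ where only $x_\lambda$ is non-zero, equals $1/q$ where only $y_\lambda$ is non-zero, and lies in $[q,1/q]$ on the common support. For fixed $\xi$, the number $\langle A\xi,A\eta\rangle$ is affine in these ratios. It thus suffices to consider ratios in $\{q,1/q\}$. These correspond to disjointly supported pairs with supports contained in those of $x$ and $y$, so (a) applies.

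For (c), write $u$ as a sum of $2s$ disjointly supported elements of $X_1$. Obtain $\tilde u$ by changing the signs of a uniformly random set of $s$ of them. By (a) and (2.2), $\|A\tilde u\|^2$ and $\|Au\|^2$ differ at most by the factor $(\mu+1)/(\mu-1)$. The claim follows from
$$\|u\|^2=\tfrac{2s-1}{2s}\,\mathbb E\|A\tilde u\|^2+\tfrac1{2s}\|Au\|^2.\qquad∎$$

For $p<1$ we need the following known result.

**Lemma 2.4** (Duffield, Lund, and Thorup [5]; Szegedy [11]). *Let $t$ be finitely supported, let $s\in\mathbb N$, and let $\pi_\lambda\in(0,1]$, $\lambda\in\operatorname{supp}t$, satisfy $\sum\pi_\lambda\le s$. There is a random vector $v\in X_{s+1}$, supported in $\operatorname{supp}t$ and with pairwise uncorrelated entries, such that*
$$v_\lambda t_\lambda\ge0,\qquad\mathbb Ev=t,\qquad\mathbb E\|v\|^2\le\sum t_\lambda^2/\pi_\lambda.$$

If $t\in X_{s+1}$, one takes $v=t$. Otherwise $v$ is a priority sample of size $s+1$ from the weights $|t_\lambda|$, with the signs of $t$. It is unbiased and uncorrelated by [5]. By [11], its total variance is at most that of the best independent sampling scheme of expected size $s$, which gives the last inequality.

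Finally, we rewrite (1.1). With $\sin\psi=b\sin\phi$, where $0\le b\le1$, the function to be maximised equals
$$\sin\phi\cos\psi+(2b^{1-p}-b)\sin\phi\cos\phi=\sin(\phi+\psi)+(b^{1-p}-b)\sin2\phi.\tag{2.3}$$
Since $0<b^{1-p}-b\le p$ for $0<b<1$, we obtain
$$\frac1{1+p}\le\tau^*(p)<1.\tag{2.4}$$
Moreover, $\mu_1=\max(\sin\phi+\sin2\phi)$ is attained at $\cos\phi=(\sqrt{33}-1)/8$. This gives $\tau^*(1)^2=(69-11\sqrt{33})/18$.

## 3. Recovery under an angle condition

**Theorem 3.1.** *Let $0<p\le1$ and $0<\tau<\tau^*(p)$. Let $A$ be normalized and $s\in\mathbb N$, and assume that*
$$\tau_{s,s}\le\tau\quad\text{if }p=1,\qquad\qquad\tau_{s,s+1}\le\tau\quad\text{if }p<1.$$
*Then all $x^\dagger\in X_s$ and all $x$ with $\|x\|_p\le\|x^\dagger\|_p$ satisfy*
$$\|x-x^\dagger\|\le C\|Ax-Ax^\dagger\|,$$
*where $C$ depends only on $p$ and $\tau$.*

*Proof.* Put $\mu=1/\tau>\mu_p$ and assume that $h=x-x^\dagger\neq0$. Write $h=u+t$, where $u$ consists of the $s$ largest entries of $h$ in modulus, and scale $h$ so that $\|u\|_p^p=s$. By (2.1) and Hölder's inequality,
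$$\|t\|_\infty\le1,\qquad\|t\|^2\le\|t\|_p^p\le s\le U:=\|u\|^2.\tag{3.1}$$
It suffices to deduce $\|u\|\le C\|Ah\|$ from (3.1). Since $A$ is bounded on $\ell^1$, we may truncate $t$ and assume that it is finitely supported. By Lemma 2.3(c) we may assume that $t\ne0$.

*Step 1: Sampling.* We choose random vectors $v^1,\dots,v^k\in X_1$, supported in $\operatorname{supp}t$ and with the signs of $t$, such that $\mathbb Ev^j=t/k$. We write
$$v=\sum_jv^j,\qquad V=\mathbb E\|A(v-t)\|^2,\qquad W'=\sum_j\mathbb E\|v^j\|^2.$$

If $p=1$, let $k=s$. Let the $v^j$ be independent and equal to $s^{-1}\|t\|_1\operatorname{sign}(t_\lambda)e^\lambda$ with probability $|t_\lambda|/\|t\|_1$. Then $V\le\|t\|_1^2/s\le U$. In this case we set $b=\zeta=0$ and $\kappa=2$.

If $p<1$, let $k=s+1$. Take $v$ from Lemma 2.4 with $\pi_\lambda=|t_\lambda|^p$. Let the $v^j$ be its individual entries, padded with zeros and put in uniformly random order. As the entries are uncorrelated and $A$ is normalized,
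$$V=W'-B,\qquad W'\le W,\qquad\text{where }B:=\|t\|^2,\quad W:=\sum|t_\lambda|^{2-p}.$$
Define $n\ge1$ and $b>0$ by $B=nb^2U$ and $W=n^2b^2U$. Hölder's inequality and (3.1) give $W^{2-p}\le B^{2-2p}U^p$, that is, $nb^p\le1$. We set $\zeta=1/(2n)$ and $\kappa=(2n-1)b$.

In both cases,
$$0\le b\le1,\qquad\kappa>0,\qquad b\le\kappa\le2b^{1-p}-b.\tag{3.2}$$

*Step 2: Choice of the bias.* For $0<D<2\mu$, write $D'=2\mu-D$ and
$$F(D)=\frac1D+\frac{\kappa^2}{D'}-D'-b^2D.$$
This function tends to $+\infty$ at both endpoints. Fix a minimiser $D$. The equation $F'(D)=0$ says that, for some $\phi\in(0,\pi/2)$,
$$\frac1{D^2}+b^2=\frac{\kappa^2}{D'^2}+1=\frac1{\sin^2\phi}.$$
Hence $F(D)=2/D+2\kappa^2/D'-2\mu/\sin^2\phi$. By (2.3) and (3.2),
$$F(D)=\frac2{\sin^2\phi}\Big(\sin\phi\sqrt{1-b^2\sin^2\phi}+\kappa\sin\phi\cos\phi-\mu\Big)\le-2(\mu-\mu_p).\tag{3.3}$$
On the other hand, $\kappa\ge b$ implies that $F(D)\ge(D'+b^2D)\big(1/(DD')-1\big)$. Therefore $\Theta:=DD'-1>0$, which means that $D,D'\in(q,1/q)$.

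*Step 3: Splitting.* Let $\omega$ be a random variable with values in $\{q,1/q\}$ and mean $D$. Then $\mathbb E\omega^{-1}=D'$. Define the positive variables
$$\alpha=\frac12\Big(1+\frac\omega D\Big),\qquad\alpha'=\frac\alpha\omega,\qquad\beta=\zeta+\frac{1-\zeta}{\omega D'},\qquad\beta'=\omega\beta.$$
We have $\mathbb E\alpha=\mathbb E\beta=1$ and $\mathbb E\beta'=(1+\zeta\Theta)/D'$. Since $\operatorname{Cov}(\omega,\omega^{-1})=-\Theta$,
$$\operatorname{Cov}(\alpha,\alpha')=-\frac\Theta{4D},\qquad\operatorname{Cov}(\beta,\beta')=-\frac{\zeta(1-\zeta)\Theta}{D'}.$$
The variables $\alpha,\beta'$ are non-decreasing in $\omega$, and $\alpha',\beta$ are non-increasing. Thus
$$c:=\operatorname{Cov}(\alpha,\beta')+\operatorname{Cov}(\beta,\alpha')\ge0.$$

Take independent copies $\omega_1,\dots,\omega_k$, independent of the $v^j$. Write $u=u^1+\dots+u^s$ with disjointly supported $u^j\in X_1$, and put $u^{s+1}=0$. Define
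$$\xi=\sum_{j=1}^k(\alpha_ju^j+\beta_jv^j),\qquad\eta=\sum_{j=1}^k(\alpha_j'u^j+\beta_j'v^j).$$
Then $\xi=x'+qy'$ and $\eta=qx'+y'$, where
$$x'=\sum_{\omega_j=1/q}\alpha_ju^j+\sum_{\omega_j=q}\beta_jv^j,\qquad y'=\sum_{\omega_j=q}\alpha'_ju^j+\sum_{\omega_j=1/q}\beta'_jv^j.$$
One of $x',y'$ lies in $X_s$, the other lies in $X_k$, and both have the signs of $h$. By Lemma 2.3(b), $\langle A\xi,A\eta\rangle\ge0$.

*Step 4: Averaging.* Taking expectations, first over the $\omega_j$ and then over the $v^j$, gives
$$0\le\big\langle Ah,(\mathbb E\alpha')Au+(\mathbb E\beta')At\big\rangle+\frac ck\langle Au,At\rangle+G,\tag{3.4}$$
where
$$G=\frac{(1+\zeta\Theta)V-\zeta(1-\zeta)\Theta W'}{D'}-\frac{\Theta U}{4D}.$$
For $p<1$, the first numerator equals
$$(1+\zeta^2\Theta)W'-(1+\zeta\Theta)B\le b^2U\Big(n^2-n-\frac\Theta4\Big)=\frac U4(\kappa^2-b^2DD').$$
For $p=1$, it equals $V\le U$ and thus satisfies the same final bound. By (3.3),
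$$G\le\tfrac14UF(D)\le-\tfrac12(\mu-\mu_p)U.$$

In the other terms of (3.4) we use $At=Ah-Au$, the inequality $\langle Au,At\rangle\le\|Ah\|^2/4$, and Lemma 2.3(c). All coefficients are bounded in terms of $\mu$, because $\omega,D,D'\in[q,1/q]$. We obtain
$$(\mu-\mu_p)\|u\|^2\le C_\mu\big(\|Ah\|^2+\|Ah\|\|u\|\big),$$
and the assertion follows. ∎

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the $\ell^p$-penalty recovers every $x^\dagger\in X_s$. If $\|Ax^\dagger-y^\delta\|\le\delta$, then every minimiser $x^\delta$ of $\|x\|_p$ subject to $\|Ax-y^\delta\|\le\delta$ satisfies $\|x^\delta-x^\dagger\|\le2C\delta$.*

*Proof.* The first claim is immediate. For the second, note that $\|x^\delta\|_p\le\|x^\dagger\|_p$ and $\|Ax^\delta-Ax^\dagger\|\le2\delta$. ∎

**Remark 3.3.** By (2.4), the condition $(1+p)\tau_{s,s+1}<1$ is sufficient for normalized $A$. Thus $\tau_{s,s+1}<1$ yields an exponent that works for all supports, in contrast to Example 2.2.

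**Remark 3.4.** Recall that $\delta_k$ is the smallest number with $\big|\|Ax\|^2-\|x\|^2\big|\le\delta_k\|x\|^2$ on $X_k$. If $A$ is normalized and $\tau_{s,s}\le\tau<1$, then Lemma 2.3(c) gives $\delta_{2s}\le2\tau/(1+\tau^2)$ for a multiple of $A$. This is below $1/\sqrt2$ only for $\tau<\sqrt2-1$. Theorem 3.1 does not contain the result of [2], however: two unit columns with inner product $0.6$ have $\delta_{2s}=\tau_{s,s}=0.6$.

## 4. Examples

We now show that the threshold cannot be increased, even if the weights in the penalty are chosen with full knowledge of $A$.

**Theorem 4.1.** *Let $0<p\le1$ and $\tau^*(p)<\tau<1$. For all sufficiently large $s$ there is a normalized matrix $A$ with $\tau_{s+1,s+1}<\tau$ and the following properties.*

(a) *For every choice of weights $c_\lambda>0$, some $x^\dagger\in X_s$ does not minimise $\sum c_\lambda|x_\lambda|^p$ subject to $Ax=Ax^\dagger$.*

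(b) *If $p=1$, no penalty $\sum\varphi_\lambda(x_\lambda)$ with convex functions $\varphi_\lambda\colon\mathbb R\to\mathbb R$ recovers all elements of $X_s$.*

By Lemma 2.3(c), $X_s$ is a well-posedness class for these matrices.

Fix $\mu$ with $1/\tau<\mu<\mu_p$. By (2.3) and continuity, there are $0<\psi<\phi<\pi/2$ and a rational number $n$ such that, with $b=\sin\psi/\sin\phi$,
$$1<n<b^{-p},\qquad\mu<\sin\phi\cos\psi+(2n-1)\sin\psi\cos\phi.\tag{4.1}$$
Put $w=nb<1$, and for $z\ge0$ define
$$K=z\begin{pmatrix}w^2&-w\\-w&1\end{pmatrix}-\begin{pmatrix}1&0\\0&1/n\end{pmatrix}.$$
This matrix will describe the correlations within and between two groups of columns.

For a symmetric matrix $N$, write $Q_N(x,y)=x^TNx+y^TNy+2\mu x^TNy$. The identities (2.2) carry over to $Q_N$. Given $a,a'\in[0,1]$ and $x,y\in\mathbb R^2$, let
$$\bar x=(\sqrt a\,x_1,\sqrt{1-a}\,x_2),\qquad\bar y=(\sqrt{a'}\,y_1,\sqrt{1-a'}\,y_2),$$
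$$P_z(x,y)=\|x\|^2+\|y\|^2+Q_K(\bar x,\bar y).$$

**Lemma 4.2.** *There is $z>0$ such that the form $P_z$ on $\mathbb R^4$ is positive definite for all $a,a'\ge0$ with $a+a'\le1$.*

*Proof. Step 1: The determinant.* Put $\nu=\mu^2-1$, $t=1-a-a'$, $\varrho=aa'$, and
$$r=-\det K=\frac{z(n+w^2)-1}n,\qquad\chi=K_{22}-K_{11}=1-\frac1n+z(1-w^2)>0.$$
The determinant of $P_z$ is
$$\Delta=\det\left(I+\begin{pmatrix}K&\mu K\\\mu K&K\end{pmatrix}\operatorname{diag}(a,1-a,a',1-a')\right).$$
Expansion in principal minors gives
$$\begin{aligned}\Delta(t,\varrho)={}&1+K_{11}(1-t)+K_{22}(1+t)-r(1-t^2)\\&-\nu\big[K_{11}^2\varrho+K_{22}^2(\varrho+t)+K_{12}^2(1-t-2\varrho)\big]\\&+\nu r\big[K_{11}\varrho(1+t)+K_{22}(\varrho+t)(1-t)\big]+\nu^2r^2\varrho(\varrho+t).\end{aligned}$$
Using $K_{12}^2=K_{11}K_{22}+r$, we obtain
$$\Delta(0,\varrho)=zw^2\big(1-\tfrac1n-\nu z\big)-\nu\varrho\big[\chi^2-r(2+K_{11}+K_{22})\big]+\nu^2r^2\varrho^2,\tag{4.2}$$
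$$\Delta(t,\varrho)=\Delta(0,\varrho)+t\big[(\chi+rt)(1-\nu K_{22})+\nu r(1+K_{22}-\varrho\chi+\nu r\varrho)\big].\tag{4.3}$$

*Step 2: Positivity on two hyperplanes.* In this step and the next, let $a'=1-a$. Put $\xi=\bar x+q\bar y$ and $\eta=q\bar x+\bar y$, and define the linear forms $\ell_1=w\xi_1-\xi_2$ and $\ell_2=w\eta_1-\eta_2$. Then
$$qP_z=q(\|x\|^2+\|y\|^2)-\xi_1\eta_1-\xi_2\eta_2/n+z\ell_1\ell_2.\tag{4.4}$$
We claim that $P_z$ is positive definite on $\ker\ell_1$ and on $\ker\ell_2$. By symmetry it suffices to treat $\ker\ell_1$.

Let $f=(\sin\phi,\sin\psi)$, $g=(\cos\psi,\cos\phi)$, and $H=f_1g_1+nf_2g_2$. If $\ell_1=0$, then $\xi$ is a multiple of $(f_1,nf_2)$, and therefore
$$\xi_1\eta_1+\frac{\xi_2\eta_2}n=\frac{\langle g,\xi\rangle\langle f,\eta\rangle}H\le\frac{(\langle g,\xi\rangle+\langle f,\eta\rangle)^2}{4H}.$$
As a linear form in $(x,y)$, the expression $\langle g,\xi\rangle+\langle f,\eta\rangle$ has squared norm
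$$a\big[(g_1+qf_1)^2+(qg_2+f_2)^2\big]+(1-a)\big[(g_2+qf_2)^2+(qg_1+f_1)^2\big].$$
Both brackets equal $2q(\mu+\langle f,g\rangle)$, which is smaller than $4qH$ by (4.1). The claim follows from (4.4).

*Step 3: Choice of $z$.* Call a pair $(z,a)$ with $a\in[0,1/2]$ *bad* if $P_z\le0$ at some non-zero vector, and call such a vector a *witness*. By Step 2, $P_z$ has at most one non-positive eigenvalue. Thus the pair is bad exactly when $\Delta\le0$.

Again by Step 2, $\ell_1\ell_2\ne0$ at every witness, and the set $\{\ell_1=1,\ P_z\le0\}$ is convex. Hence $\ell_1\ell_2$ has the same sign at all witnesses. We call it the sign of the pair. By compactness of the unit sphere, the bad pairs of each sign form a closed set.

For fixed $z$, the bad values of $a$ form an interval, because (4.2) is convex in $\varrho=a(1-a)$. They therefore have a common sign.

Let $z_0=1/(n+w^2)$, and suppose that every $z\ge z_0$ belongs to a bad pair. The sign is then a function of $z\in[z_0,\infty)$ with closed level sets, so it is constant.

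At $z=z_0$ we have $r=0$. Then (4.2) decreases in $\varrho$, so $a=1/2$ is bad. Moreover $K_{22}<0$, so $K$ is negative semidefinite. For $a=1/2$, the last identity in (2.2) therefore gives
$$P_{z_0}(x,y)\ge P_{z_0}\Big(\frac{x+y}2,\frac{x+y}2\Big)+\frac12\|x-y\|^2.$$
Thus there is a witness with $x=y$. It has $\ell_1=\ell_2$, so the constant sign is positive.

Now let $z\to\infty$ and take witnesses of norm one. They satisfy $qP_0\le-z\ell_1\ell_2\le0$. Passing to a subsequence, we find a value of $a$ and a unit vector with $\ell_1\ell_2=0$ and $P_0\le0$. This contradicts Step 2.

Consequently, for some $z\ge z_0$, the form $P_z$ is positive definite for all $a\in[0,1/2]$. By symmetry, it is positive definite whenever $a+a'=1$.

*Step 4: The case $a+a'<1$.* For this $z$ we have $r\ge0$. From $\Delta(0,0)>0$ we get $\nu K_{22}<\nu z<1$. Also,
$$1+K_{22}-\varrho\chi\ge1+K_{11}=zw^2>0.$$
By (4.3), $\Delta>0$ on the whole triangle $a,a'\ge0$, $a+a'\le1$. The triangle is connected and $P_z$ is positive definite on one edge. Hence it is positive definite throughout. ∎

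The next lemma allows us to superimpose many copies of this configuration.

**Lemma 4.3.** *Fix $\mu>1$, $\varepsilon\in(0,1)$, $d\in\mathbb N$, and $c>0$, and let $s$ be sufficiently large in terms of these numbers. Let a finite set $\Lambda$ be covered by blocks $B$ such that each index lies in at most $d$ blocks and distinct blocks share at most $d$ indices. Let*
$$M=I+\sum_BN_B+R$$
*with symmetric matrices $N_B$ and $R$. Assume that $N_B$ vanishes outside $B\times B$, that its entries are bounded by $c/s$ in modulus, and that those of $R$ are bounded by $c/s^2$. If*
$$Q_{N_B}(x,y)\ge-(1-\varepsilon)(\|x\|^2+\|y\|^2)\tag{4.5}$$
*for all $B$ and all disjointly supported $x,y\in X_{s+1}$, then $Q_M(x,y)\ge0$ for all such $x,y$.*

*Proof.* Let $T=\operatorname{supp}x\cup\operatorname{supp}y$. Assign each index of $T$ to a block containing it for which $|B\cap T|$ is largest.

Suppose that a block $B$ contains $J$ indices of $T$ that are assigned elsewhere. They are assigned to at least $J/d$ blocks, each of which contains at least $|B\cap T|\ge J$ indices of $T$. Counting incidences gives $J^2/d\le d|T|$, so $J=O(s^{1/2})$.

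Let $x^B,y^B$ be the parts of $x,y$ assigned to $B$. Then
$$\|x_B\|_1=O(s^{1/2})\|x_B\|,\qquad\|x_B-x^B\|_1=O(s^{1/4})\|x_B\|,$$
and likewise for $y$. It follows that
$$Q_{N_B}(x,y)=Q_{N_B}(x^B,y^B)+O(s^{-1/4})(\|x_B\|^2+\|y_B\|^2).$$
Similarly, $Q_R(x,y)=O(s^{-1})(\|x\|^2+\|y\|^2)$.

We apply (4.5) to $(x^B,y^B)$ and sum over $B$, using $\sum_B\|x^B\|^2=\|x\|^2$ and $\sum_B\|x_B\|^2\le d\|x\|^2$. This yields
$$Q_M(x,y)\ge\big(\varepsilon-O(s^{-1/4})\big)(\|x\|^2+\|y\|^2)\ge0.\qquad∎$$

*Proof of Theorem 4.1.* Take $z$ from Lemma 4.2. By compactness, there is $\varepsilon\in(0,1/2)$ such that $P_z(x,y)\ge2\varepsilon(\|x\|^2+\|y\|^2)$ on the whole triangle. Write $n=m'/m$ with positive integers $m,m'$, and put
$$d=m+m',\qquad L=\lfloor s/m\rfloor,\qquad\Lambda=\mathbb Z_d\times\{1,\dots,L\}^d.$$

We label the $d$ directions of the grid $\{1,\dots,L\}^d$ by $j\in\mathbb Z_d$. A *block* in direction $j$ is the product of $\mathbb Z_d$ with a grid line in that direction. Its *head* consists of the $mL\le s$ indices whose first component lies in $\{j+1,\dots,j+m\}$. The other $m'L$ indices form its *tail*. Each index lies in exactly $m$ heads and $m'$ tails, and distinct blocks share at most $d$ indices.

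*The matrix.* For $v\in\mathbb R^{\mathbb Z_d}$, let $S=(S_1,S_2)$ be its sums over $\{j+1,\dots,j+m\}$ and over the complement. Define the symmetric matrix $M_j$ by
$$v^TM_jv=\|v\|^2+\frac{S^TKS}m=\|v\|^2-\frac{S_1^2}m-\frac{S_2^2}{m'}+\frac zm(wS_1-S_2)^2.$$
It is positive semidefinite by the Cauchy–Schwarz inequality. It annihilates the vector that equals $1$ on $\{j+1,\dots,j+m\}$ and $b$ elsewhere.

Let $E_j$ denote averaging along direction $j$ of the grid. These operators are commuting orthogonal projections. Hence
$$M=I\otimes\prod_i(I-E_i)+\sum_jM_j\otimes E_j\prod_{i\ne j}(I-E_i)$$
is positive semidefinite. Its diagonal is constant, because the $M_j$ are the cyclic shifts of one matrix, and it is positive for $L\ge2$. Let $A$ be the normalized positive multiple of $M^{1/2}$.

*The angles.* A product of two or more distinct $E_j$ has entries of size $O(s^{-2})$. Expanding $M$ therefore gives
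$$M=I+\sum_j(M_j-I)\otimes E_j+R=I+\sum_BN_B+R,$$
with the bounds on the entries required in Lemma 4.3. Here
$$x^TN_By=\frac{S(x)^TKS(y)}{mL},$$
where $S(x)$ consists of the sums of $x$ over the head and over the tail of $B$.

Let $x,y\in X_{s+1}$ be disjointly supported, with $a(s+1)$ and $a'(s+1)$ non-zero entries, respectively, in the head of $B$. Then $a+a'\le1$. By the Cauchy–Schwarz inequality,
$$S(x)=\sqrt{s+1}\,\big(\sqrt a\,\hat x_1,\sqrt{1-a}\,\hat x_2\big)\qquad\text{with }\|\hat x\|\le\|x\|,$$
and similarly for $y$. Thus
$$Q_{N_B}(x,y)=\frac{s+1}{mL}\big(P_z(\hat x,\hat y)-\|\hat x\|^2-\|\hat y\|^2\big)\ge-\frac{s+1}{mL}(1-2\varepsilon)(\|x\|^2+\|y\|^2).$$
Since $(s+1)/(mL)\to1$, condition (4.5) holds for large $s$. Lemmas 4.3 and 2.3(a) give $\tau_{s+1,s+1}\le1/\mu<\tau$.

*Failure of recovery.* For a block $B$, let $u^B\in X_s$ be the indicator vector of its head, and let $v^B$ be $-b$ times the indicator vector of its tail. If $B$ has direction $j$, then $u^B-v^B$ is the tensor product of a kernel vector of $M_j$ and a vector fixed by $E_j$. Every summand in the definition of $M$ annihilates it. Hence $Au^B=Av^B$.

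For $\mathcal R(x)=\sum c_\lambda|x_\lambda|^p$, condition (4.1) gives
$$\sum_B\mathcal R(v^B)=m'b^p\sum_\lambda c_\lambda<m\sum_\lambda c_\lambda=\sum_B\mathcal R(u^B).$$
So some $u^B$ is not a minimiser, which proves (a).

For (b), let $\mathcal R(x)=\sum\varphi_\lambda(x_\lambda)$, where we may assume that $\varphi_\lambda(0)=0$. By convexity, $c_\lambda:=\varphi_\lambda(1)+\varphi_\lambda(-1)\ge0$ and $\varphi_\lambda(b)+\varphi_\lambda(-b)\le bc_\lambda$. Consequently,
$$\sum_{B,\pm}\mathcal R(\pm v^B)\le m'b\sum_\lambda c_\lambda\le m\sum_\lambda c_\lambda=\sum_{B,\pm}\mathcal R(\pm u^B),$$
and one of the vectors $\pm u^B$ is not recovered. ∎

The last example satisfies the assumptions of Theorem 3.1 for $p=1$, although no rescaling of its columns satisfies the condition of [2].

**Example 4.4.** Let $\Lambda=\{1,\dots,s\}\times\{1,\dots,3s\}$. Let $E_1$ and $E_2$ average along the short and the long lines, respectively, and put
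$$M=(I+\tfrac52E_1)(I-E_2).$$
Let $A$ be the normalized positive multiple of $M^{1/2}$.

We apply Lemma 4.3 with the lines as blocks and $R=-\frac52E_1E_2$. On $X_{2s+2}$, the Rayleigh quotient of $I+N_B$ lies in $[1,\frac72]$ for a short line and in $[\frac13-\frac2{3s},1]$ for a long one. For $\mu=16/9$ we have $(\mu+1)/(\mu-1)>7/2$. The last identity in (2.2) thus gives (4.5) with a fixed $\varepsilon>0$ for large $s$. Hence, for large $s$,
$$\tau_{s,s}\le9/16<\tau^*(1).$$

Now let $\delta_k$ be the restricted isometry constant of any rescaling of $A$. For suitable $c_\lambda>0$,
$$(1-\delta_k)\sum c_\lambda x_\lambda^2\le x^TMx\le(1+\delta_k)\sum c_\lambda x_\lambda^2\qquad\text{on }X_k.$$
The indicator vectors of the long lines lie in the kernel, so $\delta_k\ge1$ for $k\ge3s$.

For $s\le k<3s$, average the upper bound over the indicator vectors of the short lines, and the lower bound over those of all $k$-element subsets of long lines. Both families cover $\Lambda$ evenly, so the weights cancel. For large $s$ we get
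$$\frac{1-\delta_k}{1+\delta_k}\le\frac{(1+\frac5{2s})(1-\frac k{3s})}{\frac72(1-\frac1{3s})}\le\frac3{10}\Big(1-\frac k{3s}\Big)<\frac s{4k}.$$
It follows that $\delta_s\ge2/3$, that $\delta_{2s}\ge9/11$, and that $\delta_k>\sqrt{1-s/k}$ for every $k\ge s$.

## 5. Conclusion

For normalized operators, well-posedness on $X_s$ implies the equivalence of $\ell^0$- and $\ell^p$-minimisation with an exponent that may depend on the support. A uniform bound on the angles gives a uniform exponent, and $\tau^*(p)$ is the exact threshold among bounds that do not depend on $s$. Adapting the weights to the operator does not raise it.

Two finer questions remain open. We have not determined the best constant for a fixed value of $s$. For $p<1$, we also do not know whether $\tau_{s,s+1}$ can be replaced by $\tau_{s,s}$ in Theorem 3.1; under that weaker assumption, the theorem gives recovery of $X_{s-1}$.

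## REFERENCES

[1] T.T. Cai and A. Zhang, *Compressed sensing and affine rank minimization under restricted isometry*, IEEE Trans. Signal Process., 61(13), 3279–3290, 2013.

[2] T.T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inf. Theory, 60(1), 122–132, 2014.

[3] E.J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inf. Theory, 51(12), 4203–4215, 2005.

[4] M.E. Davies and R. Gribonval, *Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$*, IEEE Trans. Inf. Theory, 55(5), 2203–2214, 2009.

[5] N. Duffield, C. Lund, and M. Thorup, *Priority sampling for estimation of arbitrary subset sums*, J. ACM, 54(6), Article 32, 2007.

[6] S. Foucart and M.-J. Lai, *Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$*, Appl. Comput. Harmon. Anal., 26(3), 395–407, 2009.

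[7] M. Grasmair, *Well-posedness classes for sparse regularization*, Commun. Math. Sci., 9(4), 1129–1141, 2011.

[8] V. Koltchinskii, *The Dantzig selector and sparsity oracle inequalities*, Bernoulli, 15(3), 799–828, 2009.

[9] R.I. Oliveira, *The lower tail of random quadratic forms with applications to ordinary least squares*, Probab. Theory Related Fields, 166, 1175–1194, 2016.

[10] Q. Sun, *Recovery of sparsest signals via $\ell^q$-minimization*, Appl. Comput. Harmon. Anal., 32(3), 329–341, 2012.

[11] M. Szegedy, *The DLT priority sampling is essentially optimal*, in Proc. 38th ACM Symposium on Theory of Computing, 150–158, 2006. See also ECCC Report TR05-001.

[12] R. Zhang and S. Li, *Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization*, Appl. Comput. Harmon. Anal., 47(3), 566–584, 2019.
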